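# Optimal Rates and Oracle Efficiency for a Semiparametric Functional Generalized Linear Model with Many Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Hu and Cao (2026) link functional regressions in several populations through a density ratio model with an unspecified baseline. They prove that a penalized empirical likelihood estimator is consistent when the number of populations is fixed and the optimization is restricted to compact sets. We remove these restrictions and let the number of populations grow as any power of the per-population sample size $n$. We obtain a linear expansion whose remainder is $o_p(n^{-1/2})$ in all populations simultaneously, allowing unbounded data and data-dependent smoothing parameters. It yields the minimax rate for the functional coefficients with no logarithmic loss. Under an additional regularity condition, the estimator is close to an oracle that knows the baseline, the scalar coefficients are asymptotically normal and efficient, and a Wilks theorem holds. The conditions cover the three simulation designs of Hu, Hu and Cao.

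**Keywords:** density ratio model; empirical likelihood; functional data; matrix scaling; semiparametric efficiency.

## 1. Introduction

Crop yields are typically recorded over many years, with a modest number of counties per year and with curves, such as daily temperature, among the predictors. The effects of the predictors may change between years, and there is seldom a convincing parametric family for the response. For soybean data of this kind, Hu, Hu and Cao (2026), hereafter HHC, proposed the following model. In population $k=0,\dots,m$, the response $Y$ depends on a vector $Z$ and a curve $X\in L^2[0,1]$ through

$$
P_k(dy\mid Z,X)\propto e^{(Z^\top\gamma_k+\langle X,\beta_k\rangle)y}\,G_k(dy),\qquad \frac{dG_k}{dG_0}(y)=e^{\alpha_k+\theta_k^\top q(y)}. \tag{1}
$$

Here $q$ is known, $\alpha_0=0$, $\theta_0=0$, and the baseline $G_0$ is unspecified. The first relation extends the proportional likelihood ratio model of Luo and Tsai (2012). The second is the density ratio model (DRM) of Anderson (1979).

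Theorem 1 of HHC states that their estimator is consistent for fixed $m$. It confines $(\gamma,\theta)$ to a compact set, bounds the norm and roughness of each $\beta_k$, and bounds a moment of $G_0$. These restrictions must be chosen to contain the unknown truth. The theorem gives no rate or limit law, so it does not measure the benefit of pooling.

More is known in special cases. Limit theory without functional predictors is given by Luo and Tsai (2012), and for the DRM by Qin and Zhang (1997) and Chen and Liu (2013). Zhang and Chen (2023) show, without covariates, that the DRM attains parametric efficiency when one sample is much larger than the others. When the response family is known, rates and inference for functional regression are developed by Crambes, Kneip and Sarda (2009), Dou, Pollard and Zhou (2012), and Shang and Cheng (2015). For an unknown baseline, Lang, Liu and Qin (2026) give error bounds for sieve estimators of a general interaction between predictor and response. They treat one population and assume that the interaction and the sieve are uniformly bounded, which excludes the designs of HHC.

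### 1.1 Interpretation of the results

Suppose each of the $m+1$ samples has size of order $n$, and let $N$ be the total size. We compare the estimator with an oracle that fits each population separately using the true $G_0$. Apart from a second-order remainder, their largest difference over all populations is of order at most $\{\log(m+2)/N\}^{1/2}$. Thus the cost of the unknown baseline is governed by the pooled sample size. When $m\to\infty$, every population is estimated with oracle precision, although no single sample is large relative to the others.

Our contributions are the following. First, we prove a uniform linear expansion of the unrestricted estimator for polynomially many populations. Second, we deduce optimal rates and simultaneous consistency. Third, we establish the oracle comparison and efficient inference.

The proofs view profiling out the baseline as scaling an $N\times N$ matrix to have uniform margins. Linearizations of such scalings are studied by Harchaoui, Liu and Pal (2020) and González-Sanz, Loubes and Niles-Weed (2022). The fact that a spectral gap controls the scaling factors up to a logarithm is due to Kwok, Lau and Ramachandran (2019). The main work here is to control the scaling uniformly over an infinite-dimensional parameter and within each population, when the matrix has heavy-tailed entries.

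## 2. Estimation

### 2.1 Penalized empirical likelihood

Write $W=(k,Z,X)$, $M=m+1$, $N=\sum_kn_k$ and $\rho_k=n_k/N$. The observations $(W_i,Y_i)$, $i\le N$, are independent, and identically distributed within each population. We write $i\in k$ when observation $i$ belongs to population $k$.

Let $\mathcal V$ be the space of triples $v=(\gamma,\beta,\theta)$ with $\beta$ in the Sobolev space $H^2[0,1]$. Let $\mathcal S\subset\mathcal V$ consist of the triples for which $\beta$ is a cubic spline with $n_b$ equally spaced knots, including both endpoints. Put

$$
\eta_v(w)=z^\top\gamma+\langle x,\beta\rangle,\qquad s_v(w,y)=\eta_v(w)y+\theta^\top q(y),\qquad J(v)=\int(\beta'')^2,
$$

and let $J(v,u)$ be the associated bilinear form. For $\mathbf v=(v_0,\dots,v_m)\in\mathcal V^M$, let $s_{\mathbf v}$ equal $s_{v_k}$ on population $k$. The true parameter is $\psi^0\in\mathcal V^M$, with baselines $G_k^0$.

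The constants $\alpha_k$ cancel from the criterion of HHC, which becomes

$$
Q(\psi,p)=-\sum_i\Big\{s_\psi(W_i,Y_i)+\log p_i-\log\sum_jp_je^{s_\psi(W_i,Y_j)}\Big\}+\sum_k\lambda_kJ(\psi_k).
$$

Let $(\hat\psi,\hat p)$ minimize $Q$ over all $\psi\in\mathcal S^M$ with $\theta_0=0$ and all positive probability vectors $p$. The estimate $\hat G_k$ puts mass $\hat p_j\exp\{\hat\alpha_k+\hat\theta_k^\top q(Y_j)\}$ at $Y_j$, with $\hat\alpha_k$ determined by normalization.

### 2.2 Efficient scores and a linear approximation

Let $P_k$ be the law of $(W,Y)$ in population $k$, with marginals $\mu_k,\nu_k$. Let $P=\sum\rho_kP_k$, with marginals $\mu,\nu$. Their empirical versions carry a subscript $N$. Conditional expectations refer to $P$ unless subscripted, and $\bar h=h-E(h\mid W)$.

With $G_0$ known, the score in direction $\mathbf v$ is $\bar s_{\mathbf v}$, and the information in population $k$ is $I_k(v,u)=P_k(\bar s_v\bar s_u)$. Perturbing $G_0$ produces the scores $\bar g$, for functions $g\in L^2(\nu)$ of $y$. Let $g_{\mathbf v}$ be the mean-zero minimizer of $P(\bar s_{\mathbf v}-\bar g)^2$. The efficient score is

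$$
R\mathbf v=\bar s_{\mathbf v}-\bar g_{\mathbf v},\qquad E(R\mathbf v\mid W)=E(R\mathbf v\mid Y)=0 .
$$

A *shift* adds the same vector to every $\theta_k$. It does not change $R\mathbf v$.

Define $\tilde\psi\in\mathcal S^M$, with $\tilde\theta_0=0$, by the linear equations

$$
P\{R(\tilde\psi-\psi^0)\,R\mathbf u\}+\sum_k\frac{2\lambda_k}{N}J(\tilde\psi_k,u_k)=P_NR\mathbf u,\qquad \mathbf u\in\mathcal S^M. \tag{2}
$$

For fixed smoothing parameters, $\tilde\psi-\psi^0$ is a deterministic bias plus a sum of independent centered terms.

### 2.3 The oracle estimator

The oracle estimator $\check\psi_k$ uses only population $k$ and the true baseline. It minimizes over $v\in\mathcal S$

$$
-\sum_{i\in k}\Big\{s_v(W_i,Y_i)-\log\int e^{s_v(W_i,y)}\,dG_0^0(y)\Big\}+\lambda_kJ(v).
$$

We leave $\theta$ free also for $k=0$. To match the normalization of $\hat\psi$, put $\psi_k^{\rm or}=\check\psi_k-(0,0,\check\theta_0)$.

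## 3. Theoretical Results

Limits are taken as $n\to\infty$, and $m$ and the populations may depend on $n$. Constants $c,C,C_p$ do not depend on $n$ or $k$. We write $\xi_n\prec x_n$, or $\xi_n=O_\prec(x_n)$, if $\xi_n=O_p(n^\epsilon x_n)$ for every $\epsilon>0$. Put $T(y)=(y,q(y))$ and

$$
\kappa=\frac{dP}{d(\mu\otimes\nu)},\qquad \omega_k=\frac{d\nu_k}{d\nu},\qquad \phi_k=\frac{dG_k^0}{d\nu}.
$$

**(C1)** $n\le n_k\le Cn$ and $M\le n^C$. The pair $(G_0^0,q)$ is fixed, $G_0^0$ is nondegenerate, and $1$ and the components of $q$ are linearly independent under $G_0^0$. Also $|\gamma_k^0|+\|\beta_k^0\|_{H^2}+|\theta_k^0|\le C$.

**(C2)** $P_k(|Z|^2+\|X\|^2)\le C$. For every $p<\infty$, $P_k|T|^p\le C_p$, and $\|t+\eta_v\|_{L^p(P_k)}\le C_p\|t+\eta_v\|_{L^2(P_k)}$ for all $t\in\mathbb R$ and $v\in\mathcal V$.

**(C3)** For a fixed bounded, positive, injective operator $\Gamma$, $P_k(t+\eta_v)^2\ge c(t^2+|\gamma|^2)+\langle\beta,\Gamma\beta\rangle$ for all $t$ and $v$.

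**(C4)** $P_k\kappa^{1+\delta}\le C$ for some $\delta>0$, $\nu(\phi_k^2)\le C$, and $\nu(\omega_k^p)\le C_p$ for every $p<\infty$.

**(C5)** $n_b\ge n^{1/4}$, and $1\le\lambda_k\le n^b$ for a fixed $b\in[1/5,3/10)$. The $\lambda_k$ may depend on the data in any way.

Condition (C4) limits the dependence between $W$ and $Y$ and requires the populations to overlap. Its last part is automatic for bounded $m$.

We measure errors by

$$
|v|_k^2=P_k\eta_v^2+|\theta|^2,\qquad \|v\|_{k,\lambda}^2=|v|_k^2+\frac\lambda nJ(v),\qquad \|\mathbf v\|_{\max}=\max_k\|v_k\|_{k,\lambda_k},
$$

and abbreviate $\|v\|_{k,1}$ to $\|v\|_k$. By (C2) and (C3), $|v|_k^2$ controls $|\gamma|^2$, $|\theta|^2$ and the prediction error $P_k\langle X,\beta\rangle^2$, and $\|\cdot\|_{k,\lambda}$ is a Hilbert norm. The effective dimension is $d_k(\lambda)=\sum_j|u_j|_k^2$, where $(u_j)$ is an orthonormal basis for this norm.

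Fix $a\ge1$ such that the $j$th eigenvalue of $P_k(X\otimes X)$ is at most $Cj^{-a}$. The value $a=1$ is always allowed. Define

$$
\varepsilon_n=n^{b-4/5},\qquad \delta_n^2=\frac{\max_k\{d_k(\lambda_k)+\lambda_k\}+\log n}{n}.
$$

**Theorem 1 (Uniform expansion and rates).** *Under (C1)–(C5), $Q$ has a unique minimizer with probability tending to one, and the following hold.*

*(a) $\|\hat\psi-\tilde\psi\|_{\max}\prec\varepsilon_n$. In particular, this remainder is $o_p(n^{-1/2})$.*

*(b) With probability tending to one, $\|\hat\psi-\psi^0\|_{\max}\le C\delta_n$. Moreover $d_k(\lambda)\le C(n/\lambda)^{1/(a+4)}$ for $1\le\lambda\le n$. Hence $\lambda_k\asymp n^{1/(a+5)}$ gives*

$$
\max_kP_k\langle X,\hat\beta_k-\beta_k^0\rangle^2=O_p\big(n^{-(a+4)/(a+5)}\big).
$$

*(c) $\hat p_j=\{1+o_p(1)\}\phi_0(Y_j)/N$ uniformly in $j$, and*

$$
\max_k\Big\{|\hat\alpha_k-\alpha_k^0|+\sup_y|\hat G_k(y)-G_k^0(y)|\Big\}\xrightarrow{p}0 .
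$$

*If $n\delta_n^2\le C\min_k\lambda_k$, as for the choice in (b), then also $\max_k\|\hat\beta_k-\beta_k^0\|_\infty\xrightarrow{p}0$.*

The rate in (b) is the familiar optimal prediction rate of the functional linear model (Crambes et al., 2009). Section 4 gives a matching lower bound for the designs of HHC.

Suppose $m$ and the distributions are fixed and the last condition in (c) holds. By Theorem 1 and the law of large numbers, our estimator then satisfies the restrictions of HHC with probability tending to one, provided their roughness bound is large enough. On that event it is also their estimator.

Inference requires smooth least favorable directions, as in partially linear models (Mammen and van de Geer, 1997).

**(C6)** $P_ke^{c|T|}\le C$. For every $k$, $g\in L^2(\nu)$ and vector $e$, there is $\zeta\in\mathcal V$ with $J(\zeta)\le C\{\nu(g^2)+|e|^2\}$ such that

$$
I_k(\zeta,v)=P_k(g\bar s_v)+e^\top(\gamma,\theta)\qquad\text{for all }v=(\gamma,\beta,\theta)\in\mathcal V.
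$$

Fix a deterministic sequence $k=k_n$ and unit vectors $(e_1,e_2)$, with $e_2=0$ if $k=0$. Let $\ell(\psi)=e_1^\top\gamma_k+e_2^\top(\theta_k-\theta_0)$. Its semiparametric information bound is

$$
\sigma_n^2=\rho_k\sup_{\mathbf v,\,g}\frac{\ell(\mathbf v)^2}{P(\bar s_{\mathbf v}+\bar g)^2}.
$$

The oracle bound $\sigma_{n,\rm or}^2$ is the same supremum with $g=0$.

**Theorem 2 (Oracle comparison and inference).** *Assume (C1)–(C6).*

*(a) With probability tending to one, all oracle estimators exist and are unique. For every $\epsilon>0$,*

$$
\|\hat\psi-\psi^{\rm or}\|_{\max}=O_p\bigg(\sqrt{\frac{\log(m+2)}N}+n^\epsilon\varepsilon_n\bigg).
$$

*This is $O_p(n^{-1/2})$ for bounded $m$, and $o_p(n^{-1/2})$ if $m\to\infty$.*

*(b) The bounds satisfy $\sigma_n^2\asymp1$ and $0\le\sigma_n^2-\sigma_{n,\rm or}^2\le C/(m+1)$. Furthermore,*

$$
\frac{\sqrt{n_k}\,\ell(\hat\psi-\psi^0)}{\sigma_n}\Rightarrow N(0,1),\qquad 2\Big\{\min_{\ell(\psi)=\ell(\psi^0)}Q-\min Q\Big\}\Rightarrow\chi_1^2 ,
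$$

*where both minima use the same $\lambda_0,\dots,\lambda_m$.*

*(c) $|\hat\alpha_k-\alpha_k^0|+\sup_y|\hat G_k(y)-G_k^0(y)|=O_p(n^{-1/2})$.*

Part (b) gives confidence intervals without variance estimation or undersmoothing. All proofs are in the Supplementary Material.

## 4. Gaussian Designs

**Proposition 1.** *Assume (C1). Let $X$ be a centered Gaussian process with fixed injective covariance $\Gamma$. Let $Z$ be uniformly bounded and independent of $X$, with covariance eigenvalues at least $c$. Then (C2)–(C4) hold in either of the following cases.*

*(i) $T$ is bounded under $G_0^0$.*

*(ii) $q=(y,y^2)$, and the $G_k^0$ are all normal laws, or all normal laws truncated to $[0,\infty)$, with bounded location parameters and variance parameters $\sigma_k^2\asymp1$. With $V_k=\sigma_k^2+\sigma_k^4\langle\beta_k^0,\Gamma\beta_k^0\rangle$, for each $\epsilon>0$ the proportion of $k$ with $V_k\ge\max_lV_l-\epsilon$ is bounded away from zero.*

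*In both cases, (C6) also holds if $\langle\beta_k^0,\Gamma\beta_k^0\rangle\ge c$.*

The proportion condition is automatic for bounded $m$. Case (ii) therefore contains Scenarios I–III of HHC, where $X$ is a Wiener process.

**Corollary 1.** *In Proposition 1, let $X$ be a Wiener process, $n_b\ge n^{1/4}$ and $\lambda_k\asymp n^{1/7}$. Then*

$$
\max_kP_k\langle X,\hat\beta_k-\beta_k^0\rangle^2=O_p(n^{-6/7}),\qquad \max_k\|\hat\beta_k-\beta_k^0\|_{L^2}^2=O_p(n^{-4/7}).
$$

*For normal responses, neither rate can be improved uniformly over an $H^2$ ball, even for one $k$ with all other parameters known.*

In these three scenarios, Theorem 2(a) also applies to each population fitted alone, with the same oracle for $\beta_k$. At equal smoothing parameters, the pooled and separate estimates of $\beta_k$ thus differ by $O_p(n^{-1/2})$ in prediction norm. This is of smaller order than the minimax error $n^{-3/7}$.

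## 5. Conclusion and Discussion

The estimator of HHC needs no compactness restrictions and remains rate-optimal for polynomially many populations. Pooling cannot improve the nonparametric rate. It does reduce the extra variance due to the unknown baseline to $O\{1/(m+1)\}$.

These conclusions have limits. We treat exact minimizers, comparable sample sizes and a correctly specified DRM. Our range of smoothing parameters contains the rate-optimal choices, but HHC allow any $\lambda=o_p(N)$, as well as approximate minimizers, for consistency of their restricted estimator. Their regularity conditions appear in a supplement that we have not seen, and we do not claim that they imply ours. We also do not claim that the remainder $\varepsilon_n$ is sharp.

## Supplementary Material

Put $D=n^{1/5}$ and $r=n^{(b-1)/2}\log n$. Then $Dr^2\prec\varepsilon_n$, $r\ge n^{-1/2}$, and $Dr\to0$ at a polynomial rate. Write $s_v=t_v(w)^\top T(y)$ with $t_v=(\eta_v,\theta)$. Let $u^{[k]}\in\mathcal V^M$ have $u$ in position $k$ and zeros elsewhere. We repeatedly use that a maximum of polynomially many variables with uniformly bounded moments of every order is $O_\prec(1)$.

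We use two published results.

* **Sinkhorn (1967).** A positive matrix has exactly one rescaling of its rows and columns with prescribed positive margins of equal total mass.
* **Einmahl and Li (2008, Theorem 4 of the arXiv version).** Let $\xi_i$ be independent centered elements of a separable Hilbert space, and let $\Lambda=\sup_{|u|\le1}\sum E\langle\xi_i,u\rangle^2$. For $p>2$ and $x>0$,

$$
\Pr\Big(\Big|\sum\xi_i\Big|\ge2E\Big|\sum\xi_i\Big|+x\Big)\le e^{-x^2/(3\Lambda)}+C_px^{-p}\sum E|\xi_i|^p. \tag{S1}
$$

### S1. The information operator

The projection below is the alternating conditional expectation construction of Breiman and Friedman (1985). We need its constants to be uniform in $m$.

**Lemma 1.**

*(i) The maximal correlation of $W$ and $Y$ under $P$ is at most a constant $\varrho<1$.*

*(ii) $I_k(v,v)\asymp|v|_k^2$. If $\mathbf v^c$ is the shift of $\mathbf v$ with $\sum\rho_k\theta_k=0$, then for $g\in L^2(\nu)$,*

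$$
P(\bar s_{\mathbf v}-\bar g)^2\gtrsim\sum_k\rho_k|v_k^c|_k^2+\inf_\vartheta\operatorname{Var}_\nu(g-\vartheta^\top q).
$$

*(iii) For all $l$ and $p$, $\|g_{\mathbf v}\|_{L^p(\nu_l)}\le C_p\sum\rho_k|v_k|_k$. Also $|P_k(g\bar s_u)|\lesssim\|g\|_{L^2(\nu)}|u|_k$.*

*(iv) $d_k(\lambda)\lesssim(n/\lambda)^{1/(a+4)}$ for $1\le\lambda\le n$. Every $v\in\mathcal V$ has an approximant $v^*\in\mathcal S$ with the same $(\gamma,\theta)$, with $J(v^*)\le J(v)$ and $\|v-v^*\|_k^2\lesssim J(v)/n$.*

*Proof.* (i) Let $t^0(w)=t_{\psi_k^0}(w)$ on population $k$. Model (1) gives

$$
\kappa(w,y)\kappa(w',y')=\kappa(w,y')\kappa(w',y)\,e^{\{t^0(w)-t^0(w')\}^\top\{T(y)-T(y')\}}.
$$

Integrating over $\mu(dw')\nu(dy')$ and applying Jensen's inequality yields

$$
\log\kappa(w,y)\ge\{t^0(w)-E(t^0\mid Y=y)\}^\top\{T(y)-E(T\mid W=w)\}.
$$

The right side is bounded in $L^1(\mu\otimes\nu)$. Hence $(\mu\otimes\nu)(\kappa<t)\le C/\log(1/t)$ for $0<t<1$.

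By (C4), $\kappa$ is bounded in $L^{2+\delta}(\mu\otimes\nu)$. The maximal correlation $\varrho'$ is therefore attained by centered singular functions $f(w),g(y)$ of unit norm. If $\varrho'\ge1/2$, then $|f(w)|\le2\|\kappa(w,\cdot)\|_{L^2(\nu)}$, and likewise for $g$. So $f$ and $g$ are bounded in $L^{2+\delta}$. Since $(\mu\otimes\nu)(f-g)^2=2$, a sufficiently small fixed $t$ gives

$$
2-2\varrho'=P(f-g)^2\ge t\,(\mu\otimes\nu)\{(f-g)^2\mathbf 1(\kappa\ge t)\}\ge t.
$$

(ii) Condition (C2) gives $\|\bar s_v\|_{L^p(P_k)}\le C_p|v|_k$. Let $G_*$ be $G_0^0$ conditioned on $|T|\le L_0$, with $L_0$ so large that $\operatorname{Var}_*(Y)$ and $\operatorname{Var}_*(q)$ are positive definite. For $L\ge L_0$, let

$$
\Omega=\{w:|t^0(w)|\le L,\ P(|T|\le L\mid w)\ge1/2\}.
$$

Then $\mu_k(\Omega^c)\le C/L$. On $\Omega$ we have $\int e^{t^0(w)^\top T}dG_0^0\le2e^{L^2}$, so $P(\cdot\mid w)\ge c_LG_*$.

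Write $\theta^\top q-g=ty+g^\perp$ with $\operatorname{Cov}_*(Y,g^\perp)=0$. Then

$$
P_k(\bar s_v-\bar g)^2\ge c_LP_k\big[\mathbf 1_\Omega\{(\eta_v+t)^2\operatorname{Var}_*Y+\operatorname{Var}_*g^\perp\}\big].
$$

For a large fixed $L$, the fourth-moment bound in (C2) lets us drop $\mathbf 1_\Omega$ at the cost of a factor $1/2$. By (C3), $P_k(\eta_v+t)^2\gtrsim t^2+P_k\eta_v^2$. Thus

$$
P_k(\bar s_v-\bar g)^2\gtrsim P_k\eta_v^2+\operatorname{Var}_*(\theta^\top q-g).
$$

Taking $g=0$ proves the first claim. Averaging over $k$ gives the lower bound $\sum\rho_k|v_k^c|_k^2$. Finally, with $\vartheta=\sum\rho_k\theta_k$, the centered version of $g-\vartheta^\top q$ is $\bar s_{\mathbf v^c}-(\bar s_{\mathbf v}-\bar g)$. Part (i) gives $P\bar h^2\ge(1-\varrho^2)\operatorname{Var}_\nu h$ for functions $h$ of $y$, which supplies the remaining term.

(iii) Let $Bg=E\{E(g\mid W)\mid Y\}$. The normal equation gives

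$$
g_{\mathbf v}=\sum_{j\ge0}B^j\sum_k\rho_k\omega_kE_k(\bar s_{v_k}\mid Y). \tag{S2}
$$

The operator $B^j-\nu$ has norm at most $\varrho^{2j}$ on $L^2(\nu)$ and at most $2$ on $L^\infty(\nu)$. By Riesz–Thorin interpolation, its norms on $L^p(\nu)$ are summable for $2\le p<\infty$. Hölder's inequality and (C4) give

$$
\|\omega_kE_k(\bar s_{v_k}\mid Y)\|_{L^p(\nu)}\le C_p|v_k|_k,\quad \|g\|_{L^p(\nu_l)}\le C_p\|g\|_{L^{2p}(\nu)},\quad \|g\|_{L^{4/3}(\nu_k)}\lesssim\|g\|_{L^2(\nu)}.
$$

Both claims follow.

(iv) Take $\gamma=\theta=0$. Take $\beta$ orthogonal to the first $j$ eigenfunctions of $P_k(X\otimes X)$ and to all piecewise linear functions on $j$ equal intervals. On this subspace, of codimension at most $3j+C$,

$$
|v|_k^2\lesssim j^{-a}\|\beta\|^2\lesssim j^{-a-4}J(v).
$$

The min–max principle gives $d_k(\lambda)\lesssim\sum_j\min(1,j^{-a-4}n/\lambda)$, as required.

For $v^*$, use the natural cubic interpolant at the knots. It satisfies $J(v^*)+J(v-v^*)=J(v)$ and $\|\beta-\beta^*\|^2\lesssim n_b^{-4}J(v)$. ∎

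Since $R\mathbf v$ is orthogonal to every $\bar g$,

$$
\rho_k^{-1}P\{R\mathbf v\,R(u^{[k]})\}=I_k(v_k,u)-P_k(g_{\mathbf v}\bar s_u). \tag{S3}
$$

Define $H(\mathbf v,\mathbf u)=P(R\mathbf v\,R\mathbf u)+\sum_k(2\lambda_k/N)J(v_k,u_k)$.

**Lemma 2.** *Let $\mathcal L$ be linear on $\mathcal S^M$, invariant under shifts, and satisfy $|\mathcal L(\mathbf u)|\le x\sum\rho_k\|u_k\|_{k,\lambda_k}$. Then $H(\mathbf v,\cdot)=\mathcal L$ has a unique solution in $\mathcal S^M$ with $\theta_0=0$, and $\|\mathbf v\|_{\max}\lesssim x$.*

*Proof.* By Lemma 1(ii), $H$ is positive definite modulo shifts. For the solution with $\mathbf v=\mathbf v^c$, testing against $\mathbf v$ gives $\sum\rho_k\|v_k\|_{k,\lambda_k}^2\lesssim x^2$. Lemma 1(iii) then gives $\|g_{\mathbf v}\|_{L^2(\nu)}\lesssim x$. Testing against $v_k^{[k]}$ and using (S3) yields $\|v_k\|_{k,\lambda_k}\lesssim x$ for each $k$. Shifting to $\theta_0=0$ changes the bound by a constant factor. ∎

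We also need moment bounds for representers. Suppose a linear map $U$ from $\mathcal V$ to functions satisfies $\|Uu\|_{L^p}\le x|u|_k$, where $p\ge2$. Its representer for $\|\cdot\|_{k,\lambda}$ is $\sum_j(Uu_j)u_j$. By Minkowski's inequality,

$$
\Big\|\sum_j(Uu_j)u_j\Big\|_{L^p}\le x\,d_k(\lambda)^{1/2}. \tag{S4}
$$

We use these series to define $g_{\mathbf v}(y)$ and $E(g_{\mathbf v}\mid W=w)$ at the sample points for all $\mathbf v$ at once.

Put $c_{lk}=\mathbf 1(l=k)+1/M$. Lemma 1(iii) gives

$$
\|R(u^{[k]})\|_{L^p(P_l)}\le C_pc_{lk}|u|_k. \tag{S5}
$$

The same bound holds under each $\mu_l\otimes\nu_{l'}$, by Hölder's inequality applied to the separate factors in $w$ and $y$.

### S2. Scaling the kernel matrix

We regard functions of $(w,y)$ as matrices by evaluating them at $(W_i,Y_j)$. Let $K_N$ be the measure with masses $\kappa_{ij}/N^2$, and define

$$
\operatorname{row}_i\xi=\frac1N\sum_j\kappa_{ij}\xi_{ij},\qquad \operatorname{col}_j\xi=\frac1N\sum_i\kappa_{ij}\xi_{ij},\qquad K_{N,k}\xi=\frac1{n_k}\sum_{i\in k}\operatorname{row}_i\xi .
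$$

For vectors and matrices, $\|\cdot\|_2$ is the root mean square and $\|\cdot\|_\infty$ is the largest absolute entry. A matrix is *additive* if $A_{ij}=f_i+g_j$. Normalizing by $\sum g_j=0$ gives $\|A\|_2^2=\|f\|_2^2+\|g\|_2^2$.

**Lemma 3.** *Let $\xi$ be Hilbert-valued, with $\max_k\|\xi\|_{L^p(P_k)}\le C_px$ for all $p$. Then*

$$
\sum_i|\operatorname{row}_i\xi-E(\xi\mid W_i)|^2+\sum_j|\operatorname{col}_j\xi-E(\xi\mid Y_j)|^2=O_p(x^2),
$$

*and $\max_k|K_{N,k}\xi-P_k\xi|\prec xn^{-1/2}$. If both conditional means vanish, then $K_N\xi=O_p(x/N)$.*

*Proof.* Put $F=\kappa\xi$, and let $k(i)$ be the population of observation $i$. By (C4) and Hölder's inequality,

$$
(\mu\otimes\nu)|F|^2=P(\kappa|\xi|^2)\lesssim x^2,\qquad P_k|F|+(\mu_k\otimes\nu_k)|F|=P_k\{(\kappa+\omega_k)|\xi|\}\lesssim x.
$$

The error in row $i$ is

$$
N^{-1}\sum_j(\delta_{Y_j}-\nu_{k(j)})F(W_i,\cdot). \tag{S6}
$$

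Given $W_i$, the terms with $j\ne i$ are independent and centered. Their total contribution to the expected sum of squares is at most $(\mu\otimes\nu)|F|^2$. The terms with $j=i$ have absolute values summing over $i$ to $O_p(x)$. Columns are treated in the same way.

The second claim follows from Cauchy–Schwarz on these errors and the Marcinkiewicz–Zygmund inequality for $(\mu_{N,k}-\mu_k)E(\xi\mid W)$.

For the last claim, write $N^2K_N\xi=\sum_{i,j}F_{ij}$, where $F_{ij}=(\delta_{W_i}-\mu_{k(i)})\otimes(\delta_{Y_j}-\nu_{k(j)})F$. Off-diagonal terms with different unordered index pairs are orthogonal. Their sum has second moment $O(N^2x^2)$. The diagonal sum has first moment $O(Nx)$. ∎

The next lemma is a triangular-array form of spectral approximation for kernel matrices (Koltchinskii and Giné, 2000).

**Lemma 4.** *For some $c>0$, $\|\operatorname{row}1-1\|_\infty+\|\operatorname{col}1-1\|_\infty=O_p(N^{-c})$. With probability tending to one, $K_NA^2\asymp\|A\|_2^2$ for all additive $A$.*

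*Proof.* Take $\xi=1$ in (S6). By the Marcinkiewicz–Zygmund inequality, the $(2+\delta)$th moments of the off-diagonal parts sum over $i$ to $O(N^{-\delta/2})$. The diagonal parts are $N^{-1}$ times variables with bounded $(1+\delta)$th moments. This proves the first claim for rows, and columns are analogous.

For the second claim, expand $K_N(f+g)^2$. It suffices to show that the matrix $(\kappa_{ij}-1)/N$ has operator norm at most $\varrho_1=(1+\varrho)/2+o_p(1)$.

Let $L=\log N$. The diagonal of $(\kappa_{ij}-L)_+/N$ has norm $o_p(1)$. Its off-diagonal part has expected squared Frobenius norm $O(L^{-\delta})$. It remains to treat $F=\min(\kappa,L)-1$, whose integral operator has norm at most $\varrho+o(1)$ and bounded Hilbert–Schmidt norm.

Let $F_N=(F(W_i,Y_j)/N)$, and fix an integer $s$. In the expansion of $\operatorname{tr}(F_NF_N^\top)^s$, only a fraction $O(1/N)$ of the index tuples contain a repetition. Therefore

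$$
E\operatorname{tr}(F_NF_N^\top)^s=\operatorname{tr}(FF^*)^s+O(L^{2s}/N)\le C\varrho^{2s-2}+o(1),
$$

with $C$ independent of $s$. Markov's inequality gives

$$
\limsup_n\Pr\{\|F_N\|_{\rm op}>(1+\varrho)/2\}\le C\varrho^{2s-2}\{(1+\varrho)/2\}^{-2s}.
$$

Now let $s\to\infty$. ∎

The following stability bound is a version of the scaling estimate of Kwok et al. (2019). We include a proof in the form needed here.

**Lemma 5.** *Suppose $K_NA^2\asymp\|A\|_2^2$ for additive $A$. Let $\Pi=K_Ne^h$, with $\|h\|_\infty\le1/2$, have row sums $(1+\Delta_i)/N$ and column sums $(1+\Delta_j')/N$. If $x=\|\Delta\|_\infty+\|\Delta'\|_\infty\le c/\log N$ for a small enough $c$, then $\Pi e^A$ has all margins $1/N$ for an additive $A$ with*

$$
\|A\|_\infty\lesssim x\log N,\qquad \|A\|_2\lesssim\|\Delta\|_2+\|\Delta'\|_2 .
$$

*Proof.* For $0\le t\le1$, let $\Pi_t=\Pi e^{A_t}$ be the scaling with marginal errors $(1-t)\Delta$ and $(1-t)\Delta'$. The implicit function theorem shows that $A_t$ is smooth. While $\|A_t\|_\infty\le1/2$, the entries of $\Pi_t$ and $K_N$ are comparable.

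Write $\dot A_t=f+g$. Differentiating the margins gives

$$
\Pi_t\dot A_t^2=-N^{-1}\sum f_i\Delta_i-N^{-1}\sum g_j\Delta_j',
$$

so $\|\dot A_t\|_2\lesssim\|\Delta\|_2+\|\Delta'\|_2$.

Let $E_1$ and $E_2$ be conditional expectations given the row and the column under $\Pi_t$. The same differentiation gives $f+E_1g=z_1$ and $E_2f+g=z_2$, with $\|z_1\|_\infty+\|z_2\|_\infty\lesssim x$. Hence $(I-E_2E_1)g=z_2-E_2z_1$.

The Markov operator $E_2E_1$ is self-adjoint and positive semidefinite for the column marginal. It has a spectral gap bounded below, because

$$
\langle g,(I-E_2E_1)g\rangle=\Pi_t(g-E_1g)^2\gtrsim\operatorname{Var}_{\nu_N}g .
$$

Center $g$ under the column marginal and sum the Neumann series. Its $j$th term has supremum norm at most $Cx\min\{1,\sqrt N(1-c)^j\}$. Thus $\|\dot A_t\|_\infty\lesssim x\log N$. For small enough $x\log N$, the path never reaches $\|A_t\|_\infty=1/2$. Integrating over $t$ finishes the proof. ∎

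### S3. A uniform expansion of the score

Let $\pi_{\mathbf v}$ be the scaling of $K_Ne^{s_{\mathbf v}}$ with all margins $1/N$, and define

$$
\mathcal E_{\mathbf v}(\mathbf u)=\pi_{\mathbf v}R\mathbf u-P(R\mathbf v\,R\mathbf u).
$$

**Proposition 2.** *Uniformly over $\max_k\|v_k\|_k\le r$ and $\mathbf u\in\mathcal V^M$,*

$$
|\mathcal E_{\mathbf v}(\mathbf u)|\le O_\prec(\varepsilon_n)\sum_k\rho_k\|u_k\|_k .
$$

*Proof.* By linearity, take $\mathbf u=u^{[k]}$ with $\|u\|_k\le1$. Put $h=R\mathbf v$ and $\xi=R\mathbf u$. All bounds below are uniform in $\mathbf v$, $u$ and $k$.

We work in the Hilbert sum of the spaces $(\mathcal V,\|\cdot\|_k)$. Let $R_k$ represent $u\mapsto R(u^{[k]})$, and put $\mathbf R=(R_k)_k$. On population $l$, let $\Phi=(c_{lk}^{-1/2}R_k)_k$, and let $S$ represent $u\mapsto\bar s_u$ in the $l$th summand.

Since $\sum_kc_{lk}=2$, (S4) and (S5) bound every $L^p(P_l)$ norm of $\mathbf R$, $\Phi$ and $S$ by $C_p\sqrt D$. The same holds under $\mu_l\otimes\nu_{l'}$. On population $l$, $h$ is the inner product of $\Phi$ with $(c_{lk}^{1/2}v_k)_k$, a vector of norm at most $\sqrt2\,r$. Consequently

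$$
\|h\|_\infty\prec\sqrt D\,r,\qquad \|\xi\|_\infty+\|\mathbf 1_{i\in k}\bar s_u\|_\infty\prec\sqrt D .
$$

Lemma 3, applied to $\Phi\otimes S$ and $S\otimes S$, gives

$$
K_{N,k}(h\bar s_u)=P_k(h\bar s_u)+O_\prec(Dr/\sqrt n),\qquad K_{N,k}\bar s_u^2=O_p(1). \tag{S7}
$$

*Step 1: scaling at the truth.* Lemmas 3–5 give $\pi_0=K_Ne^{A_0}$, with $\|A_0\|_\infty=o_p(1)$ and $\|A_0\|_2=O_p(N^{-1/2})$. Therefore

$$
\pi_0\xi=K_N\xi+K_N(A_0\xi)+O(\|\xi\|_\infty K_NA_0^2).
$$

Both conditional means of $\mathbf R$ vanish. Lemma 3 makes the first term $O_p(\sqrt D/N)$. It gives the same bound for the second, by Cauchy–Schwarz over rows and columns. Thus $\pi_0\xi\prec\sqrt D/N\lesssim\rho_kDr^2$.

*Step 2: scaling at $\mathbf v$.* Since $h-s_{\mathbf v}$ is additive, $\pi_{\mathbf v}=\pi_0e^{h+A_1}$ for an additive $A_1$. The row errors of $\pi_0e^h$ are

$$
\operatorname{row}_i\{e^{A_0}(e^h-1)\}=\operatorname{row}_ih+O\big(\|h\|_\infty\operatorname{row}_i|A_0|+\|h\|_\infty^2\big).
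$$

They are uniformly $O_\prec(\sqrt D\,r)$. Lemma 3 for $\mathbf R$ gives $\|\operatorname{row}h\|_2\le O_p(\sqrt{D/N})\sqrt M\,r$. Hence their root mean square is $O_\prec(Dr^2)$. Columns are analogous, and Lemma 5 yields

$$
\|A_1\|_\infty\prec\sqrt D\,r,\qquad \|A_1\|_2\prec Dr^2. \tag{S8}
$$

*Step 3: restriction to one population.* The matrices $\pi_{\mathbf v}$ and $\pi_0$ have the same margins, so they integrate the additive matrix $\bar g_{\mathbf u}$ equally. Therefore

$$
\rho_k^{-1}(\pi_{\mathbf v}-\pi_0)\xi=K_{N,k}\{e^{A_0}(e^{h+A_1}-1)\bar s_u\}.
$$

We have $K_{N,k}A_0^2\le\rho_k^{-1}K_NA_0^2=O_p(1/n)$. By (S7) and (S8), the right side equals

$$
P_k(h\bar s_u)+K_{N,k}(A_1\bar s_u)+O_\prec(Dr^2).
$$

Its first term is $\rho_k^{-1}P(h\xi)$. It remains to bound the second.

Write $A_1=f+g$. Since $E(S\mid W)=0$, Lemma 3 gives

$$
|K_{N,k}(f\bar s_u)|\le\|f\|_\infty O_p(\sqrt{D/n})\prec Dr^2.
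$$

For $g$, split according to whether $\kappa\le n$. Given $Y_j$, the variables $n_k^{-1}\kappa_{ij}\mathbf 1(\kappa_{ij}\le n)$, for $i\in k$ and $i\ne j$, are independent and lie in $[0,1]$. Their total mean is at most $\omega_k(Y_j)$, and $\max_{k,j}\omega_k(Y_j)\prec1$. The term $i=j$, if present, is at most one. Bernstein's inequality therefore gives

$$
K_{N,k}\{g^2\mathbf 1(\kappa\le n)\}\prec\|g\|_2^2 .
$$

Lemma 3 and $P_k(\kappa>n)\le C/n$ give $K_{N,k}\mathbf 1(\kappa>n)\prec n^{-1/2}$. Combining these bounds with (S7),

$$
|K_{N,k}(g\bar s_u)|\prec\|g\|_2+\|g\|_\infty\sqrt{D/n}\prec Dr^2 .\qquad ∎
$$

### S4. Proof of Theorem 1

*The linear approximation.* Apply (S1) to the representer of $u\mapsto\rho_k^{-1}P_NR(u^{[k]})$ for the norm $\|\cdot\|_{k,\lambda}$. By (S4) and (S5), its expected squared norm is $O\{d_k(\lambda)/n\}$ and its weak variance is $O(1/n)$. The sum of the $p$th moments of its summands is $O(n^{1-p}D^{p/2})$.

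Take $x=C\sqrt{\log n/n}$, with $C$ and $p$ large, and use a union bound over $k$ and dyadic $\lambda\le n^b$. Changing $\lambda$ by a factor of at most two changes the norms and $d_k$ by bounded factors. So, with probability tending to one,

$$
|P_NR\mathbf u|\lesssim\delta_n\sum_k\rho_k\|u_k\|_{k,\lambda_k} \tag{S9}
$$

for all $\mathbf u\in\mathcal V^M$ and all choices allowed by (C5).

Let $\psi^*$ be the spline approximant of $\psi^0$. By (2),

$$
H(\tilde\psi-\psi^*,\mathbf u)=P_NR\mathbf u-P\{R(\psi^*-\psi^0)R\mathbf u\}-\sum_k\frac{2\lambda_k}NJ(\psi_k^*,u_k).
$$

Lemma 1 and (S3) bound the last two terms by the right side of (S9). Lemma 2 then gives $\|\tilde\psi-\psi^0\|_{\max}\lesssim\delta_n\lesssim r/\log n$.

*Existence, uniqueness and the expansion.* The criterion $Q$ is convex and analytic in $(\psi,\log p)$. Stationarity in $\log p$ says that the matrix

$$
\frac1N\,\frac{p_je^{s_\psi(W_i,Y_j)}}{\sum_lp_le^{s_\psi(W_i,Y_l)}}
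$$

has column sums $1/N$. This determines $p$ uniquely given $\psi$, and the matrix is then $\pi_{\mathbf v}$ with $\mathbf v=\psi-\psi^0$.

The measures $P_N$ and $\pi_{\mathbf v}$ have the same margins, so $(P_N-\pi_{\mathbf v})s_{\mathbf u}=(P_N-\pi_{\mathbf v})R\mathbf u$. Stationarity in $\psi$ is therefore equivalent to

$$
P(R\mathbf v\,R\mathbf u)+\sum_k\frac{2\lambda_k}NJ(\psi_k,u_k)=P_NR\mathbf u-\mathcal E_{\mathbf v}(\mathbf u),\qquad\mathbf u\in\mathcal S^M. \tag{S10}
$$

Equivalently, $\psi=\tilde\psi-H^{-1}\mathcal E_{\psi-\psi^0}$.

Consider this continuous map on the compact convex set $\{\psi\in\mathcal S^M:\theta_0=0,\ \|\psi-\psi^0\|_{\max}\le r\}$. By Proposition 2 and Lemma 2, its image lies within $O_\prec(\varepsilon_n)$ of $\tilde\psi$. With probability tending to one, the image thus lies in the ball of radius $r/2$. Brouwer's theorem gives a fixed point, and convexity makes it a global minimizer.

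If there were another minimizer, analyticity would make $Q$ constant on the line through the two. This would give a fixed point at distance exactly $r$ from $\psi^0$, a contradiction. Parts (a) and (b) follow, using Lemma 1(iv).

*The baselines.* Put $\hat{\mathbf v}=\hat\psi-\psi^0$. Let $g^{(0)}$ and $g^{(1)}$ be the column parts of $A_0$ and $A_1$, and define

$$
\chi_k(Y_j)=(\hat\theta_k-\theta_k^0)^\top q(Y_j)-g_{\hat{\mathbf v}}(Y_j)+g_j^{(0)}+g_j^{(1)}.
$$

Comparing the column factors in the two expressions for $\pi_{\hat{\mathbf v}}$ gives

$$
d\hat G_k=\frac{\phi_ke^{\chi_k}\,d\nu_N}{\nu_N(\phi_ke^{\chi_k})},\qquad e^{\alpha_k^0-\hat\alpha_k}=\frac{\nu_N(\phi_ke^{\chi_k})}{\nu_N(\phi_0e^{\chi_0})}. \tag{S11}
$$

The representer of $\mathbf v\mapsto g_{\mathbf v}$ in the Hilbert sum has $L^p(\nu)$ norm $O(\sqrt{D/M})$. Hence $\|g_{\hat{\mathbf v}}\|_\infty\prec\sqrt D\,r$, and $\max_k\|\chi_k\|_\infty=o_p(1)$.

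Symmetrization and Doob's inequality give

$$
E\sup_y\big|(\nu_N-\nu)(\phi_k\mathbf 1_{(-\infty,y]})\big|^2\lesssim1/N. \tag{S12}
$$

The sum of these bounds over $k$ is $O(1/n)$. This proves the claims about $\hat p$, $\hat\alpha_k$ and $\hat G_k$.

Finally, if $n\delta_n^2\lesssim\min\lambda_k$, part (b) and (C3) place all the errors $\hat\beta_k-\beta_k^0$ in a fixed bounded subset of $H^2$. This set is relatively compact in $C[0,1]$. The quadratic forms of the errors under $\Gamma$ tend to zero uniformly in $k$. Injectivity of $\Gamma$ gives uniform convergence. ∎

### S5. Proof of Theorem 2

Note that $\|u\|_{k,n}^2=|u|_k^2+J(u)$. By Theorem 1(b), $(\lambda_k/n)J(\hat\psi_k)^{1/2}\lesssim n^{b-1}$. Thus (S10) gives

$$
|P(R\hat{\mathbf v}\,R\mathbf u)-P_NR\mathbf u|\le O_\prec(\varepsilon_n)\sum_k\rho_k\|u_k\|_{k,n} \tag{S13}
$$

for spline directions. This extends to all $\mathbf u\in\mathcal V^M$. Indeed, by Lemma 1(iv), (S3) and (S9) with all smoothing parameters equal to one, replacing $\mathbf u$ by $\mathbf u^*$ changes each term by $O_p(rn^{-1/2})\sum\rho_k\|u_k\|_{k,n}$.

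Let $\zeta_k(g)$ be the solution in (C6) with $e=0$, and put $\boldsymbol\zeta(g)=(\zeta_k(g))_k$. Then $\bar s_{\boldsymbol\zeta(g)}$ is the orthogonal projection of $\bar g$ onto the scores $\bar s_{\mathbf v}$. By (C6) and Lemma 1, $\|\zeta_k(g)\|_{k,n}\lesssim\|g\|_{L^2(\nu)}$. Since $d_k(n)\lesssim1$, any orthonormal basis $(h_j)$ of $L^2(\nu)$ satisfies

$$
\sum_j|\zeta_k(h_j)|_k^2\lesssim1. \tag{S14}
$$

Define

$$
\mathcal B(g,g')=P\{(\bar g-\bar s_{\boldsymbol\zeta(g)})(\bar g'-\bar s_{\boldsymbol\zeta(g')})\}.
$$

This form vanishes on $\operatorname{span}(1,q)$. By Lemma 1(ii), it is uniformly coercive on the orthogonal complement in $L^2(\nu)$.

*(a)* Let $\mathbf v$ be the shift of $\hat{\mathbf v}$ for which $g=g_{\mathbf v}$ is uncorrelated with $q$ under $\nu$. Denote the shift vector by $\vartheta$. The two projection identities give

$$
P\{R\mathbf v\,R\boldsymbol\zeta(g)\}=P(\bar s_{\mathbf v}\bar g)-P\bar s_{\boldsymbol\zeta(g)}^2=P\bar g^2-P\bar s_{\boldsymbol\zeta(g)}^2=\mathcal B(g,g).
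$$

By (S14), the linear functional $g'\mapsto P_NR\boldsymbol\zeta(g')$ has expected squared norm $O(1/N)$ on $L^2(\nu)$. Taking $\mathbf u=\boldsymbol\zeta(g)$ in (S13) therefore yields

$$
\|g\|_{L^2(\nu)}=O_p(N^{-1/2})+O_\prec(\varepsilon_n). \tag{S15}
$$

Put $\tau_k=2\lambda_k/n_k$. By (S3) and (S10), for $u\in\mathcal S$,

$$
I_k(v_k,u)+\tau_kJ(\hat\psi_k,u)=P_{N,k}\bar s_u+P_k(g\bar s_u)-\rho_k^{-1}P_N\bar g_{u^{[k]}}+O_\prec(\varepsilon_n)\|u\|_k. \tag{S16}
$$

To bound the third term on the right, note that

$$
\langle\omega_kE_k(\bar s_u\mid Y),g'\rangle_\nu=I_k(\zeta_k(g'),u).
$$

Together with (S2) and (S14), this shows that $u\mapsto\rho_k^{-1}g_{u^{[k]}}$ has bounded Hilbert–Schmidt norm from $(\mathcal V,\|\cdot\|_k)$ to $L^2(\nu)$. The representer of that term thus has expected squared norm $O(1/N)$. The $p$th moments of its summands sum to $O(N^{1-p}D^{p/2})$. By (S1) and a union bound, its largest norm over $k$ is $O_p[\{\log(m+2)/N\}^{1/2}]$.

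Now consider the oracle, at parameters $\psi_k^0+v$ with $\|v\|_k\le r$. By (S4), $\max_{i\in k}|t_v(W_i)|\prec\sqrt D\,r$. The exponential moment in (C6) and Taylor's theorem give, uniformly over these $v$ and over $i\in k$,

$$
\frac{E(\bar Te^{t_v^\top\bar T}\mid W_i)}{E(e^{t_v^\top\bar T}\mid W_i)}=E(\bar T\bar T^\top\mid W_i)\,t_v(W_i)+O_\prec(Dr^2).
$$

Here the denominator is at least one by Jensen's inequality. The Marcinkiewicz–Zygmund inequality and (S4) give

$$
\mu_{N,k}E(\bar s_v\bar s_u\mid W)=I_k(v,u)+O_\prec(Dr/\sqrt n)\|u\|_k,\qquad \mu_{N,k}|t_u|^2=O_p(1)\|u\|_k^2 .
$$

The oracle's stationarity equation therefore reads

$$
I_k(v,u)+\tau_kJ(\psi_k^0+v,u)=P_{N,k}\bar s_u+O_\prec(\varepsilon_n)\|u\|_k, \tag{S17}
$$

uniformly in $k$. The argument of Section S4, with $R(u^{[k]})$ replaced by $\bar s_u$ on population $k$, gives a unique minimizer, and it lies in this ball.

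Subtract (S17) at $\check\psi_k$ from (S16), and take $u=\psi_k^0+v_k-\check\psi_k\in\mathcal S$. By (S15), $\max_k\|\psi_k^0+v_k-\check\psi_k\|_{k,\lambda_k}$ has the order claimed in (a). The $\theta$-component for $k=0$ is $\vartheta-\check\theta_0$, so undoing the shift proves (a).

*(b)* By (C6), there is $\boldsymbol\zeta^{\rm or}$, supported on populations $0$ and $k$, with $\|\zeta_l^{\rm or}\|_{l,n}\lesssim1$ and

$$
P(\bar s_{\boldsymbol\zeta^{\rm or}}\bar s_{\mathbf u})=\rho_k\ell(\mathbf u)\qquad\text{for all }\mathbf u.
$$

The functional $g'\mapsto P(\bar s_{\boldsymbol\zeta^{\rm or}}\bar g')$ has norm $O(1/M)$ on $L^2(\nu)$. It vanishes on $\operatorname{span}(1,q)$, because $\ell$ is invariant under shifts. Hence it equals $\mathcal B(g_*,\cdot)$ for some centered $g_*$ of norm $O(1/M)$.

Put $\boldsymbol\zeta=\boldsymbol\zeta^{\rm or}+\boldsymbol\zeta(g_*)$. Then $\bar s_{\boldsymbol\zeta}-\bar g_*$ is orthogonal to every $\bar g'$, so it equals $R\boldsymbol\zeta$. It follows that

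$$
P(R\boldsymbol\zeta\,R\mathbf u)=\rho_k\ell(\mathbf u),\qquad \sum_l\rho_l\|\zeta_l\|_{l,n}\lesssim\rho_k,
$$

and

$$
\sigma_n^2=\rho_k^{-1}P(R\boldsymbol\zeta)^2=\sigma_{n,\rm or}^2+\rho_k^{-1}\mathcal B(g_*,g_*).
$$

The last term is $O(1/M)$, and $\sigma_{n,\rm or}^2\asymp1$ by Lemma 1(ii) and (C3).

Equation (S13) now gives

$$
\sqrt{n_k}\,\ell(\hat{\mathbf v})=\Xi_n+o_p(1),\qquad \Xi_n=n_k^{-1/2}\sum_iR\boldsymbol\zeta(W_i,Y_i).
$$

The summands are independent and centered, and $\operatorname{Var}\Xi_n=\sigma_n^2$. By (S5), their fourth moments sum to $O(n+NM^{-4})=O(n)$. Lyapunov's theorem gives the normal limit.

For the likelihood ratio, define the convex function

$$
F(x)=\max_{\psi,p}\{-Q(\psi,p)+x\sqrt{n_k}\,\ell(\psi-\psi^0)\}.
$$

The perturbation adds $\rho_kxn_k^{-1/2}\ell(\mathbf u)$ to the right sides of (2) and (S10). For $|x|\le\log n$, Lemma 2 shows that it moves $\tilde\psi$ by $O(n^{-1/2}\log n)$. The fixed-point argument and (S13), with this extra term, therefore hold uniformly in such $x$. In particular, the maximizer is unique and $F$ is continuously differentiable there. Since $\ell(\boldsymbol\zeta)=\sigma_n^2$,

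$$
F'(x)=\Xi_n+x\sigma_n^2+o_p(1)\qquad\text{uniformly for }|x|\le\log n.
$$

So $F'$ vanishes at some $x_*=-\Xi_n/\sigma_n^2+o_p(1)$. The maximizer at $x_*$ satisfies $\ell(\psi)=\ell(\psi^0)$ and thus solves the constrained problem. The statistic equals $2\{F(0)-F(x_*)\}=\Xi_n^2/\sigma_n^2+o_p(1)$.

*(c)* In (S13), take $\mathbf u=\zeta^{[0]}$, where $\zeta$ represents a coordinate of $\theta$ under $I_0$. By (S3), (S5) and (S15), $\vartheta=O_p(n^{-1/2})$. Hence $\|g_{\hat{\mathbf v}}\|_{L^2(\nu)}=O_p(n^{-1/2})$.

The representer bound following (S11) gives

$$
\sup_{\max_l\|v_l\|_l\le r}|(\nu_N-\nu)g_{\mathbf v}^2|=O_p(Dr^2/\sqrt N)=o_p(1/n).
$$

Together with part (b), Step 1 and (S8), this shows that $\|\chi_k\|_2+\|\chi_0\|_2=O_p(n^{-1/2})$. Cauchy–Schwarz in (S11), followed by (S12), proves (c). ∎

### S6. Proofs for Section 4

*Proof of Proposition 1.* The covariate conditions in (C2) and (C3) follow from Gaussianity and independence.

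In case (i), the density of $P(\cdot\mid w)$ with respect to $G_0^0$ lies between $\exp[\pm C\{1+|\eta_{\psi_k^0}(w)|\}]$. Thus $\omega_k$ and $\phi_k$ are bounded, and $\kappa$ has bounded moments of every order under $P_k$.

In case (ii), the conditional location $\Theta$ is a $N(0,V_k-\sigma_k^2)$ variable plus an independent bounded variable. Let $\varphi_k$ be the $N(0,\sigma_k^2)$ density. On the support, the conditional density $f$ satisfies

$$
\varphi_k(y-\Theta)\le f(y\mid\Theta)\le C\varphi_k(y-\Theta)+C(1+|\Theta|)\varphi_k(y),
$$

where Mills' ratio handles truncation when $\Theta<0$. Consequently $\nu_k$ has density $\exp\{-y^2/(2V_k)+O(1+|y|)\}$. This gives the required polynomial and exponential moments of $T$.

Let $V=\max V_k$. For small $\epsilon>0$, the density of $\nu$ is at least $c_\epsilon\exp[-y^2/\{2(V-\epsilon)\}-C|y|]$. Also

$$
E_kf(y\mid\Theta)^{2+\delta}\le C\exp[-y^2/\{2(V_k-\sigma_k^2/2)\}+C|y|].
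$$

The integral for $P_k\kappa^{1+\delta}$ is thus bounded once $(V-\min_k\sigma_k^2/2)^{-1}>(1+\delta)/(V-\epsilon)$ with a fixed margin. This holds for small $\delta$ and $\epsilon$. The integral for $\nu(\omega_k^p)$ is bounded once $p/V>(p-1)/(V-\epsilon)$, and the integral for $\nu(\phi_k^2)$ once $2/V>1/(V-\epsilon)$. Both hold for small $\epsilon$. This proves (C4).

For (C6), solve the stated equation on the finite-dimensional space where $\beta$ is a multiple of $\beta_k^0$. There $J(\zeta)\lesssim|\zeta|_k^2\lesssim\nu(g^2)+|e|^2$. If $\langle\beta,\Gamma\beta_k^0\rangle=0$, then $\langle X,\beta\rangle$ is centered and independent of $(Z,\langle X,\beta_k^0\rangle,Y)$. Both sides of the equation then vanish at $v=(0,\beta,0)$, so it holds on all of $\mathcal V$. ∎

*Proof of Corollary 1.* For a Wiener process, $a=2$ and $P_k\langle X,\beta\rangle^2=\|U\|^2$, where $U(t)=\int_t^1\beta$. Theorem 1(b) gives the first rate and bounds the roughness of the errors. The interpolation inequality $\|U'\|\lesssim\|U\|^{2/3}\|U'''\|^{1/3}+\|U\|$ gives the second rate.

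For the lower bound, let $\chi$ be a nonzero smooth function supported in $(0,1)$, let $1/h$ be an integer, and take

$$
U(t)=c\,h^3\sum_{0\le j<1/h}z_j\chi(t/h-j),\qquad z_j\in\{0,1\}.
$$

The functions $\beta=-U'$ lie in a fixed $H^2$ ball. The Varshamov–Gilbert lemma supplies $e^{c'/h}$ of them whose pairwise squared distances are of order $h^6$ in prediction norm and $h^4$ in $L^2$. For normal responses, their Kullback–Leibler divergences are $O(c^2nh^6)$. With $h\asymp n^{-1/7}$ and $c$ small, Fano's inequality gives both lower bounds (see Tsybakov, 2009, Chapter 2). ∎
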